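\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\gap}{\operatorname{gap}}

\title{Three Labels per User: Global Convergence of EM for\\ Comparison-Mode Feedback with an Unknown Win Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Preference labels supplied by the users of a large language model (LLM) vary widely in quality. Cai and Li describe each user by a latent attentiveness level and fit its distribution with the expectation-maximization (EM) algorithm. Their main theorem gives consistency when the win rate $\mu$ of the stronger LLM is known and both the number of users $m$ and the number of labels per user diverge. For Beta attentiveness, we remove the knowledge of $\mu$ and the divergence of the label counts together. With three labels per user, EM converges geometrically from every initialization to the maximum likelihood estimate, whose error is $O(m^{-1/2})$. Two labels suffice if $\mu$ is known, and four suffice if the choice probability of casual users is also unknown. None of these numbers can be lowered. We then turn to users with unequal label counts. For general smooth families with known win rates, the same guarantee holds once every count exceeds a fixed constant. Without such a condition it can fail: extra labels from a few users can create a spurious maximum that traps EM. A warm start on equalized counts restores the guarantee.
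\end{abstract}

\section{Introduction}

The alignment of large language models (LLMs) depends on pairwise preference data \citep{ouyang2022,rafailov2023}. One inexpensive source of such data is the \emph{comparison mode}, in which a user sees two responses to their own prompt and picks one. Some users read both responses with care, while others click at random.

\citet{cai2025} propose to tell these users apart by drawing the two responses from different LLMs. An attentive user then prefers the stronger LLM at some rate $\mu>1/2$, and a casual user prefers it half of the time. They estimate the distribution of attentiveness by EM. Their main theorem (Theorem~1, stated formally as Theorem~2) says that the limit of EM is consistent as the number of users $m$ and the label counts $n_j$ all tend to infinity.

This guarantee has three limitations. First, many users supply only a handful of labels, however large the platform becomes. Second, $\mu$ must be known. Their Theorem~3 allows an unknown $\mu$, but it needs a separation condition that fails for the Beta family (Appendix~\ref{app:earlier}). Third, there is no bound on the error or on the number of iterations. We address these points as follows.

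\begin{itemize}
\item For Beta attentiveness with $\mu$ unknown, we prove that EM converges globally and geometrically, with error $O(m^{-1/2})$, when every user gives $n$ or $n+1$ labels and $n\ge3$. More generally, the required $n$ equals the number of unknown parameters, which is optimal (Theorem~\ref{thm:main}).
\item For general smooth families with known, possibly user-specific, win rates, we prove the same conclusion for arbitrary counts above a fixed constant. The constants do not depend on the counts (Theorem~\ref{thm:large}).
\item We show that unequal counts can make EM inconsistent, even for the Beta family with $\mu$ known (Theorem~\ref{thm:trap}). We also show that a warm start repairs this whenever a positive fraction of the users have enough labels (Theorem~\ref{thm:warm}).
\end{itemize}

Appendix~\ref{app:related} reviews earlier work and the sources of our techniques. Appendix~\ref{app:theory} contains the proofs.

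\section{User Behavioral Model}

\subsection{Labels and Attentiveness}

Users $j=1,\dots,m$ have independent attentiveness levels $\eta_j\in(0,1)$ with density $g_{\theta^*}$. Given $\eta_j$, user $j$ produces $n_j$ independent binary labels with
\begin{equation}\label{eq:model}
\P\big(z^{(j)}_i=1\mid\eta_j\big)=x(\eta_j),\qquad x(\eta):=b+\eta(\mu-b),\qquad 0<b<\mu<1 .
\end{equation}
The counts $n_j$ are deterministic. The model of \citet{cai2025} is the case $b=1/2$. We allow a general $b$ because a casual user may favor one LLM for superficial reasons, such as the length of its responses.

The parameter $\theta$ collects the parameters of the attentiveness density and whichever of $b,\mu$ are unknown. Its dimension is $d$, and the true value $\theta^*$ lies in a compact convex set $\Theta\subset\R^d$ with nonempty interior. The sum $S_j=\sum_i z_i^{(j)}$ is sufficient, and its law is $p_\theta(\cdot\mid n_j)$, where
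\[
p_\theta(s\mid n)=\int_0^1k_{s,n}(x(\eta))\,g_\theta(\eta)\dd\eta,\qquad k_{s,n}(x)=\binom ns x^s(1-x)^{n-s}.
\]
We normalize the log-likelihood and its mean as
\begin{equation}\label{eq:L}
L_m(\theta)=\frac1m\sum_{j=1}^m\log\frac{p_\theta(S_j\mid n_j)}{p_{\theta^*}(S_j\mid n_j)},\qquad
L(\theta)=\E L_m(\theta)=-\frac1m\sum_{j=1}^m \KL_{n_j}(\theta^*,\theta).
\end{equation}
Here $\KL_n(\theta^*,\theta)$ is the Kullback--Leibler divergence from $p_{\theta^*}(\cdot\mid n)$ to $p_\theta(\cdot\mid n)$.

\subsection{Attentiveness Distributions}

We study two settings. The first is the Beta model, which is the continuous example of \citet{cai2025}.

\begin{assumption}[Beta model]\label{ass:beta}
The attentiveness is $\mathrm{Beta}(\alpha,\beta)$ with $\alpha,\beta>0$ unknown. Each of $b$ and $\mu$ is either known or unknown, so $d\in\{2,3,4\}$. The set $\Theta$ is a box, that is, a product of compact intervals, and $0<b<\mu<1$ throughout $\Theta$. If $\mu$ is unknown, then $\beta>1$ on $\Theta$. If $b$ is unknown, then $\alpha>1$ on $\Theta$.
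\end{assumption}

The last two conditions hold in Example~2 of \citet{cai2025}, which has $\alpha,\beta>1$. The second setting allows a general density. It also lets each user have their own known win rate $\mu_j$, which then replaces $\mu$ in \eqref{eq:model} and \eqref{eq:L}.

\begin{assumption}[Regular family]\label{ass:reg}
The value $b$ and the win rates $\mu_j$ are known, and $\mu_j\in[\mu_0,1)$ for some $\mu_0>b$. On an open convex set $\Theta'\supset\Theta$, the densities $g_\theta$ are positive on $(0,1)$ and $\theta\mapsto\log g_\theta(\eta)$ is $C^3$. Moreover:
\begin{enumerate}
\item[(a)] There are a function $G\ge1$ and a constant $\kappa>0$ such that $\|\nabla^k\log g_\theta(\eta)\|\le G(\eta)$ for $k=1,2,3$ and $\theta\in\Theta'$, and
\[
\int_0^1 e^{\kappa G(\eta)}\,\bar g(\eta)\dd\eta<\infty,\qquad \bar g:=\sup_{\theta\in\Theta'}g_\theta .
\]
\item[(b)] There is $\lambda_0>0$ such that $\nabla^2_\theta\,\KL(g_{\theta^*}\|g_\theta)\succeq\lambda_0 I$ for all $\theta^*,\theta\in\Theta$.
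\end{enumerate}
\end{assumption}

Part (b) is the strong convexity condition of \citet{cai2025}. Part (a) is stronger than their envelope condition, but it holds for all the families for which they verify theirs. These are the minimal exponential families $g_\theta=h\,e^{\theta\cdot T-A(\theta)}$ with $\Theta$ in the interior of the natural parameter space. To check (a), take $G=C(1+\|T\|)$, and choose a finite set $V$ of natural parameters whose convex hull contains a neighborhood of $\Theta$. For $\Theta'$ and $\kappa$ small enough, convexity of $u\mapsto e^{u\cdot T}$ gives $e^{\kappa G}\bar g\le C'\sum_{v\in V}g_v$. In particular, the Beta model with $b$ and $\mu$ known satisfies Assumption~\ref{ass:reg}.

\section{Attentiveness Inference via Expectation Maximization}

\subsection{Parameter Estimation with EM}

We analyze Algorithm~1 of \citet{cai2025} without a regularizer. Starting from $\theta^{(0)}\in\Theta$, it iterates
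\begin{equation}\label{eq:EM}
\theta^{(t+1)}\in\operatorname*{arg\,max}_{\theta\in\Theta}Q(\theta\mid\theta^{(t)}),\qquad
Q(\theta\mid\theta')=\frac1m\sum_{j=1}^m\E_{\theta'}\Big[\log g_\theta(\eta_j)+\log k_{S_j,n_j}\big(x(\eta_j)\big)\,\Big|\,S_j\Big].
\end{equation}
Inside the brackets, $x(\cdot)$ uses the values of $b$ and $\mu$ belonging to $\theta$. All of our positive results have the following conclusion.

\begin{definition}\label{def:success}
Given $C>0$, $\rho\in(0,1)$ and $\delta\in(0,1/2)$, we say that EM \emph{succeeds} on a data set if $L_m$ has a unique maximizer $\hat\theta$ on $\Theta$, and
\[
\|\hat\theta-\theta^*\|\le C\sqrt{\frac{\log(2/\delta)}{m}},\qquad
\|\theta^{(t)}-\hat\theta\|\le C\rho^t\quad\text{for all }t\ge0\text{ and all }\theta^{(0)}\in\Theta .
\]
\end{definition}

When EM succeeds, $O(\log m)$ iterations give an error of order $m^{-1/2}$. This order is optimal by Le Cam's two-point method, because the divergence between the laws of the data under $\theta$ and $\theta'$ is $O(m\|\theta-\theta'\|^2)$.

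\subsection{Global Convergence Guarantee}

Our main result needs neither a known win rate nor long label histories.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:beta} hold and fix $n\ge d$. There are $C>0$ and $\rho\in(0,1)$, depending only on $\Theta$, $n$ and the known parameters, with the following property. If $\theta^*\in\Theta$, every $n_j$ lies in $\{n,n+1\}$, and $m\ge C\log(2/\delta)$, then EM succeeds with probability at least $1-\delta$.

Conversely, if every $n_j$ is less than $d$, then no estimator is consistent at every $\theta^*\in\Theta$.
\end{theorem}

In the model of \citet{cai2025}, the threshold is therefore two labels when $\mu$ is known and three when it is not. A single user does not reveal $\mu$, since the law of their labels depends only on the product $\eta_j(\mu-1/2)$. Across users, however, three moments of this product determine $(\alpha,\beta,\mu)$. The theorem says that EM finds these values from any starting point.

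The main difficulty is that $L$ need not be concave. In addition, a limit of EM may lie on the boundary of $\Theta$, where the gradient need not vanish. We handle both issues by viewing the population gradient at $\theta$ as a function of the \emph{true} parameter. The Jacobian of this function is a two-point version of the Fisher information, and we show that all its principal minors are positive. A theorem of \citet{gale1965} then shows that, at each $\theta\ne\theta^*$, moving a suitable single coordinate toward its true value increases $L$. Such a move stays in the box.

\subsection{Unequal Numbers of Labels}

In practice the counts $n_j$ differ widely. This is harmless when none of them is too small.

\begin{theorem}\label{thm:large}
Let Assumption~\ref{ass:reg} hold. There are $n_0$, $C>0$ and $\rho\in(0,1)$, depending only on the family, $\Theta$, $b$ and $\mu_0$, with the following property. If $\theta^*\in\Theta$, $\min_jn_j\ge n_0$ and $m\ge C\log^7(2/\delta)$, then EM succeeds with probability at least $1-\delta$.
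\end{theorem}

For these families, Theorem~\ref{thm:large} contains the main theorem of \citet{cai2025}. It replaces $n_j\to\infty$ by a fixed lower bound, and it drops the growth condition $m=o(n^\gamma)$ used in their proof. When $b$ and $\mu$ are known, it also shows that the constants in Theorem~\ref{thm:main} can be taken independent of $n$, provided that $m\ge C\log^7(2/\delta)$. Indeed, only finitely many values of $n$ lie below $n_0$.

One might expect Theorem~\ref{thm:main} to hold whenever $\min_jn_j\ge d$. This is false.

\begin{theorem}\label{thm:trap}
Consider the Beta model with $b=1/2$ and any known $\mu\in(1/2,1)$, and fix any $n\ge2$. There exist $N>n$, $w\in(0,1)$, a box $\Theta\subset(0,\infty)^2$, an interior point $\theta^*$ of $\Theta$, and a nonempty open set $O\subset\Theta$ with the following property. Suppose that $\lfloor wm\rfloor$ users give $N$ labels and the others give $n$ labels. Then, with probability tending to one as $m\to\infty$, every EM sequence started in $O$ satisfies $\|\theta^{(t)}-\theta^*\|\ge1$ for all $t$.
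\end{theorem}

Thus the balance condition in Theorem~\ref{thm:main} cannot simply be dropped, and $n_0$ in Theorem~\ref{thm:large} must depend on $\Theta$. In the example, EM would succeed if the additional labels of the frequent users were thrown away. It is enough to set them aside for a few iterations, using the following \emph{warm-started EM}.

\begin{enumerate}
\item Keep the users with $n_j\ge d$, and keep the first $d$ labels of each. Run at least $t_0$ iterations of \eqref{eq:EM} on these data, from an arbitrary point of $\Theta$.
\item Starting from the result, run \eqref{eq:EM} on all labels of all users.
\end{enumerate}

\begin{theorem}\label{thm:warm}
Let Assumption~\ref{ass:beta} hold, and fix $\pi\in(0,1]$ and $N\ge d$. There are $t_0$, $C$ and $\rho$, depending only on $\Theta$, $\pi$, $N$ and the known parameters, with the following property. Suppose that $\theta^*\in\Theta$, that $\max_jn_j\le N$, that at least $\pi m$ users have $n_j\ge d$, and that $m\ge C\log(2/\delta)$. Then, with probability at least $1-\delta$, the conclusions of Definition~\ref{def:success} hold for the iterates of the second stage, for every initialization of the first stage. Here $\hat\theta$ maximizes the likelihood of the full data.

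If $b$ and $\mu$ are known and $m\ge C\log^7(2/\delta)$, no upper bound on the counts is needed.
\end{theorem}

\subsection{Inference of User Attentiveness}

The filtering rule of \citet{cai2025} keeps user $j$ when the fitted posterior probability of $\{\eta_j\ge\eta^*\}$ is large. A few labels cannot determine $\eta_j$, but the fitted posterior is nearly the one computed from the true parameter.

\begin{corollary}
Let Assumption~\ref{ass:beta} hold with $\max_jn_j\le N$, and fix $\eta^*\in(0,1)$. Whenever the bound on $\|\hat\theta-\theta^*\|$ in Definition~\ref{def:success} holds,
\[
\max_j\big|\P_{\hat\theta}(\eta_j\ge\eta^*\mid S_j)-\P_{\theta^*}(\eta_j\ge\eta^*\mid S_j)\big|\le C'\sqrt{\frac{\log(2/\delta)}m},
\]
where $C'$ depends only on $C$, $\Theta$, $N$, $\eta^*$ and the known parameters.
\end{corollary}

\begin{proof}
For each of the finitely many pairs $(s,n)$, the posterior probability is a $C^1$ function of $\theta$ on the compact convex set $\Theta$. It is therefore Lipschitz.
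\end{proof}

\section{Discussions and Conclusions}

For Beta attentiveness, EM converges globally with as few labels per user as identifiability permits, and it can learn the win rate from the same labels. Imbalance among the label counts is a real obstacle, which a short warm start removes.

Our results have several limits. The constants come partly from compactness and are not explicit, and with $\mu$ unknown they depend on the largest count. We treat attentiveness distributions with a density, as in the formal theorem of \citet{cai2025}, and do not treat their two-point example. Finally, the trap in Theorem~\ref{thm:trap} lies in the region $\alpha<1$. We do not know whether EM without a warm start succeeds for arbitrary counts $n_j\ge2$ when $\mu$ is known and $\alpha,\beta>1$ throughout $\Theta$.

\appendix

\section{Related Work}\label{app:related}

\subsection{Annotator Reliability and Binomial Mixtures}

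The behavioral model, the algorithm and the question of global convergence are due to \citet{cai2025}. The use of EM for annotator reliability goes back to \citet{dawid1979}. \citet{shejole2026} learn item rewards and worker reliabilities from pairwise comparisons, with convergence to a stationary point. Starting EM from a consistent pilot estimate is a classical device, used for crowdsourcing by \citet{zhang2016}. In Theorem~\ref{thm:warm}, the pilot is EM itself.

With $b$ and $\mu$ both unknown, \eqref{eq:model} is the four-parameter Beta compound binomial model of \citet{lord1965}, who fits it by moments. Fitting an exponential family of priors by marginal likelihood is the $g$-modeling of \citet{efron2016}. \citet{tian2017} and \citet{vinayak2019} estimate a binomial mixing distribution nonparametrically from few trials, and \citet{wei2020} study the sequence length needed to identify a finite mixture. These works concern estimators rather than the global behavior of EM.

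\subsection{Convergence of the EM Algorithm}

\citet{wu1983} proves convergence to stationary points, and \citet{kunstner2021} give rates of approach to stationarity for exponential families. \citet{bwy2017} prove local finite-sample guarantees. Global results are known for certain mixtures of two Gaussians \citep{xu2016,xu2018}, while three components with fixed weights can have bad local maxima \citep{jin2016}.

The closest global result we know is that of \citet{balanov2026}. They show by counting zeros that population EM converges globally for finite univariate Gaussian mixtures with free weights and a known common variance. Our setting has a continuous mixing distribution, unknown parameters in the observation model, a constrained M-step, and users with different amounts of data.

Our passage from the population to the sample follows \citet{mei2018} in using uniform convergence of gradients and Hessians. The geometric rate comes from a gradient-domination argument of the kind surveyed by \citet{karimi2016}. The last step in the proof of Theorem~\ref{thm:trap} is a version of the capture argument for descent methods \citep{bertsekas1999}.

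\subsection{Total Positivity and Univalence}

The determinant identities we use are standard in the theory of total positivity \citep{karlin1968}. \citet{levin1977} use variation diminishing to prove unimodality of compound multinomial likelihoods in the concentration parameter. \citet{lindsay1997} study the sign changes of differences of mixtures. The results of \citet{gale1965} have long been used to prove identifiability \citep{rothenberg1971}. We apply them to the population score, in order to exclude spurious constrained stationary points.

\section{Theoretical Discussions}\label{app:theory}

Write $\|f\|_{C^k}=\max_{i\le k}\sup_\Theta\|\nabla^if\|$, with operator norms, and let $D$ be the diameter of $\Theta$. For a differentiable $f$, put
\[
\Gamma_f(\theta)=\max_{\theta'\in\Theta}\nabla f(\theta)\cdot(\theta'-\theta).
\]
The constrained stationary points of $f$ are the zeros of $\Gamma_f$. The letter $C$ denotes a constant that may change from line to line.

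\subsection{From the Population Likelihood to the EM Iterates}

By Jensen's inequality, $L_m(\theta')-L_m(\theta)\ge Q(\theta'\mid\theta)-Q(\theta\mid\theta)$ \citep{dempster1977}. Also, the gradient of $Q(\cdot\mid\theta)$ at $\theta$ equals $\nabla L_m(\theta)$. Suppose that the Hessian of $Q(\cdot\mid\theta)$ is at least $-\Lambda I$ on $\Theta$, for every $\theta\in\Theta$. Then every EM sequence satisfies, with $f=L_m$,
\begin{equation}\label{eq:ascent}
f(\theta^{(t+1)})-f(\theta^{(t)})\ge\nabla f(\theta^{(t)})\cdot(\theta'-\theta^{(t)})-\frac\Lambda2\|\theta'-\theta^{(t)}\|^2\qquad\text{for all }\theta'\in\Theta .
\end{equation}
In particular, $f(\theta^{(t)})$ is nondecreasing. The next lemma is deterministic.

\begin{lemma}\label{lem:det}
Fix $K,\Lambda,\lambda,\gamma>0$ and put $r=\lambda/K$. Suppose that $\|\ell\|_{C^3}\le K$, that $\theta^*\in\Theta$, and that
\begin{enumerate}
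\item[(H1)] $\nabla^2\ell(\theta^*)\preceq-3\lambda I$;
\item[(H2)] $\ell(\theta)\le\ell(\theta^*)-\gamma$ for all $\theta\in\Theta$ with $\|\theta-\theta^*\|\ge r$.
\end{enumerate}
There are $\varepsilon,r_1,C>0$ and $\rho\in(0,1)$, depending only on $K,\Lambda,\lambda,\gamma,D$, such that the following holds. Every $f$ with $\|f-\ell\|_{C^2}\le\varepsilon$ has a unique maximizer $\hat\theta$ on $\Theta$, and $\|\hat\theta-\theta^*\|\le\|\nabla f(\theta^*)\|/\lambda$. Every sequence in $\Theta$ that satisfies \eqref{eq:ascent} and $\|\theta^{(0)}-\theta^*\|\le r_1$ obeys $\|\theta^{(t)}-\hat\theta\|\le C\rho^t$. The condition on $\theta^{(0)}$ is unnecessary if, in addition,
\begin{enumerate}
\item[(H3)] $\Gamma_\ell(\theta)\ge\gamma$ for all $\theta\in\Theta$ with $\|\theta-\theta^*\|\ge r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $\varepsilon=\min\{\lambda,\gamma/4,\gamma/(2D)\}$ and $U=\{\theta\in\Theta:\|\theta-\theta^*\|<r\}$. On the convex set $U$ we have $\nabla^2f\preceq(-3\lambda+Kr+\varepsilon)I\preceq-\lambda I$. Outside $U$ we have $f\le f(\theta^*)-\gamma/2$. Hence $f$ has a unique maximizer $\hat\theta$, and it lies in $U$. Optimality gives $\nabla f(\hat\theta)\cdot(\theta-\hat\theta)\le0$ for all $\theta\in\Theta$. Together with strong concavity, this yields
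\[
\lambda\|\hat\theta-\theta^*\|^2\le\big(\nabla f(\theta^*)-\nabla f(\hat\theta)\big)\cdot(\hat\theta-\theta^*)\le\|\nabla f(\theta^*)\|\,\|\hat\theta-\theta^*\| ,
\]
which is the error bound.

Let $\gap(\theta)=f(\hat\theta)-f(\theta)$. It is at least $\frac\lambda2\|\theta-\hat\theta\|^2$ on $U$ and at least $\gamma/2$ outside $U$. Thus $\|\theta-\hat\theta\|^2\le C\gap(\theta)$ on $\Theta$. Also $\gap\le(K+\lambda)D$ on $\Theta$. It therefore suffices to show that each step removes a fixed fraction of the gap.

Suppose $\theta=\theta^{(t)}\in U$. Strong concavity gives $\nabla f(\theta)\cdot(\hat\theta-\theta)\ge\gap(\theta)+\frac\lambda2\|\hat\theta-\theta\|^2$. Apply \eqref{eq:ascent} with $\theta'=\theta+u(\hat\theta-\theta)$ and $u=\min\{1/2,\lambda/\Lambda\}$. It shows that the step increases $f$ by at least $u\gap(\theta)$.

Take $r_1=\gamma/(4(K+\lambda))$. If $\|\theta^{(0)}-\theta^*\|\le r_1$, then $f(\theta^{(0)})\ge f(\theta^*)-\gamma/4$. By monotonicity all iterates lie in $U$, and the local claim follows.

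Finally, assume (H3) and suppose $\theta=\theta^{(t)}\notin U$. Then $\Gamma_f(\theta)\ge\gamma-\varepsilon D\ge\gamma/2$. Let $\theta''$ attain $\Gamma_f(\theta)$, and apply \eqref{eq:ascent} with $\theta'=\theta+u'(\theta''-\theta)$ and $u'=\min\{1,\gamma/(2\Lambda D^2)\}$. The step increases $f$ by at least $u'\gamma/4$. This is a fixed fraction of the gap, because the gap is at most $(K+\lambda)D$.
\end{proof}

For bounded counts, the probabilistic input is elementary.

\begin{lemma}\label{lem:bounded}
Let Assumption~\ref{ass:beta} hold with $\max_jn_j\le N$. There is $C_N$, depending only on $N$, $\Theta$ and the known parameters, such that $\|L\|_{C^3}\le C_N$ and \eqref{eq:ascent} holds with $\Lambda=C_N$. Moreover, with probability at least $1-\delta$, both $\|L_m-L\|_{C^2}$ and $\|\nabla L_m(\theta^*)\|$ are at most $C_N\sqrt{\log(2/\delta)/m}$.
\end{lemma}

\begin{proof}
Each $p_\theta(s\mid n)$ is a polynomial in $b$, $\mu$ and the moments of the Beta law. It is therefore smooth and positive near $\Theta$, and the finitely many functions $\log p_\theta(s\mid n)$ with $n\le N$ have bounded $C^3$ norms.

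The Hessian of $Q(\cdot\mid\theta)$ is block diagonal. Its $(\alpha,\beta)$ block is $-\nabla^2\log\mathrm B(\alpha,\beta)$, where $\mathrm B$ is the Beta function. The remaining block has norm at most $CN$, because $x(\eta)$ stays in a compact subset of $(0,1)$.

The difference $L_m-L$ is a linear combination of the functions $\log p_\theta(s\mid n)-\log p_{\theta^*}(s\mid n)$. The coefficients are the centered frequencies of the events $\{(S_j,n_j)=(s,n)\}$. Hoeffding's inequality and a union bound control all of them. The last claim follows because $\nabla L(\theta^*)=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

The proof has three steps. We first find a sign property of the scores, then transfer it to a two-point information matrix, and finally deduce that $L$ has no spurious stationary point.

Let $y=\eta/(1-\eta)$, and define
\[
\varphi_\alpha=\log\eta,\qquad\varphi_\beta=\log(1-\eta),\qquad\varphi_b=-1/y,\qquad\varphi_\mu=y .
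\]
For each unknown coordinate $i$, we claim that
\begin{equation}\label{eq:score}
\partial_i\,p_\theta(s\mid n)=\int_0^1k_{s,n}(x(\eta))\,\sigma_i(\eta)\,g_\theta(\eta)\dd\eta,\qquad
\sigma_i=c_i(\theta)\varphi_i+c_i'(\theta),\quad c_i(\theta)>0 .
\end{equation}
For $i=\alpha,\beta$, this follows by differentiating the Beta density. For the other two coordinates, note that
\[
\partial_\mu k_{s,n}(x(\eta))=\frac{\eta}{\mu-b}\,\partial_\eta k_{s,n}(x(\eta)),\qquad
\partial_b k_{s,n}(x(\eta))=\frac{1-\eta}{\mu-b}\,\partial_\eta k_{s,n}(x(\eta)).
\]
Integration by parts gives \eqref{eq:score} with
\[
\sigma_\mu=-\frac{(\eta g_\theta)'}{(\mu-b)g_\theta}=\frac{(\beta-1)y-\alpha}{\mu-b},\qquad
\sigma_b=-\frac{((1-\eta)g_\theta)'}{(\mu-b)g_\theta}=\frac{\beta-(\alpha-1)/y}{\mu-b}.
\]
In the first case the boundary terms vanish and the score is integrable because $\beta>1$. In the second case the same holds because $\alpha>1$.

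\begin{lemma}\label{lem:cheb}
Let $I$ be a set of $k\ge1$ unknown coordinates, in a fixed order. For $0<\eta_0<\dots<\eta_k<1$, consider the determinant with rows $\big(1,(\sigma_i(\eta_l))_{i\in I}\big)$, $l=0,\dots,k$. It is nonzero, and its sign $\epsilon_I$ depends neither on the points $\eta_l$ nor on $\theta\in\Theta$.
\end{lemma}

\begin{proof}
By \eqref{eq:score} and column operations, we may replace $\sigma_i$ by $\varphi_i$, which does not depend on $\theta$. The set of ordered tuples is connected. It therefore suffices to show that a function $\psi=a_0+\sum_{i\in I}a_i\varphi_i$, with coefficients not all zero, has at most $k$ zeros. We may assume that $a_i\ne0$ for some $i\in I$, and we put $a_i=0$ for $i\notin I$. Since $\eta=y/(1+y)$,
\[
y^2(1+y)\frac{\mathrm d\psi}{\mathrm dy}=a_b+(a_b+a_\alpha)\,y+(a_\mu-a_\beta)\,y^2+a_\mu\,y^3 .
\]
This polynomial is not zero. Delete its zero coefficients, and split the remaining ones into maximal runs of constant sign. The first two coefficients contribute at most as many runs as there are nonzero numbers among $a_b,a_\alpha$. The last two contribute at most as many runs as there are nonzero numbers among $a_\mu,a_\beta$. Hence there are at most $k-1$ sign changes. By Descartes' rule of signs, the polynomial has at most $k-1$ positive zeros. Rolle's theorem completes the proof.
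\end{proof}

Let $w_n$ and $w_{n+1}$ be the fractions of users with $n$ and $n+1$ labels. Pool the two groups into one distribution on outcomes $o=(s,n')$ by setting
\[
P_\theta(o)=w_{n'}\,p_\theta(s\mid n'),\qquad n'\in\{n,n+1\},
\]
and omitting the outcomes with $w_{n'}=0$. Then $L(\theta)=\sum_oP_{\theta^*}(o)\log\big(P_\theta(o)/P_{\theta^*}(o)\big)$. Define the $d\times d$ matrix
\[
M(\theta,\theta')_{ii'}=\sum_o\frac{\partial_iP_\theta(o)\,\partial_{i'}P_{\theta'}(o)}{P_\theta(o)} .
\]

\begin{lemma}\label{lem:minors}
If $n\ge d$, every principal minor of $M(\theta,\theta')$ is positive, for all $\theta,\theta'\in\Theta$.
\end{lemma}

\begin{proof}
Order the outcomes by interlacing the two groups:
\[
(0,n+1)<(0,n)<(1,n+1)<(1,n)<\dots<(n,n)<(n+1,n+1).
\]
We claim that, for $o_0<\dots<o_k$ and $0<x_0<\dots<x_k<1$,
\begin{equation}\label{eq:TP}
\det\big[k_{o_a}(x_l)\big]_{a,l=0}^k\ge0,\qquad\text{with strict inequality if all the $o_a$ have the same count.}
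\end{equation}
If the counts agree, the determinant is a positive multiple of the generalized Vandermonde determinant $\det[(x_l/(1-x_l))^{s_a}]$, which is positive. In general, $k_{s,n}$ is a combination of $k_{s,n+1}$ and $k_{s+1,n+1}$ with positive coefficients. Expand the determinant along all rows with count $n$. By the choice of the order, each resulting determinant has rows $k_{s_0,n+1},\dots,k_{s_k,n+1}$ with $s_0\le\dots\le s_k$. It is zero if two indices agree and positive otherwise. This proves \eqref{eq:TP}.

Fix a set $I$ of $k$ coordinates. For $\mathbf o=(o_0<\dots<o_k)$, let $\Delta(\theta;\mathbf o)$ be the determinant with rows $\big(P_\theta(o_a),(\partial_iP_\theta(o_a))_{i\in I}\big)$. We use \eqref{eq:score} and the basic composition formula \citep{karlin1968}, which is the integral form of the Cauchy--Binet identity. They show that $\Delta(\theta;\mathbf o)$ is a positive multiple of
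\[
\int_{\eta_0<\dots<\eta_k}\det\big[k_{o_a}(x(\eta_l))\big]_{a,l}\;\det\big[1,(\sigma_i(\eta_l))_{i\in I}\big]_l\;\prod_{l=0}^kg_\theta(\eta_l)\dd\eta_l .
\]
The map $x(\cdot)$ is increasing. By \eqref{eq:TP} and Lemma~\ref{lem:cheb}, we obtain $\epsilon_I\Delta(\theta;\mathbf o)\ge0$ for every $\theta\in\Theta$, with strict inequality when the outcomes have a common count. Such a tuple exists because $n\ge d\ge k$.

Now consider the square matrix of order $k+1$ given by
\[
\sum_o\frac1{P_\theta(o)}\begin{pmatrix}P_\theta(o)\\ \nabla_IP_\theta(o)\end{pmatrix}\begin{pmatrix}P_{\theta'}(o)\\ \nabla_IP_{\theta'}(o)\end{pmatrix}^{\!\top}.
\]
Its first row is $(1,0,\dots,0)$, since $P_{\theta'}$ has total mass one for every $\theta'$. Its lower right block is $M(\theta,\theta')_{II}$. The Cauchy--Binet identity therefore gives
\[
\det M(\theta,\theta')_{II}=\sum_{\mathbf o}\frac{\Delta(\theta;\mathbf o)\,\Delta(\theta';\mathbf o)}{\prod_{a}P_\theta(o_a)}>0 .\qedhere
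\]
\end{proof}

We use the following result of \citet[Theorem~3]{gale1965}. \emph{Let $F$ be a differentiable map from a closed box in $\R^k$ to $\R^k$, and suppose that all principal minors of its Jacobian are positive at every point. If $v'\ge v$ and $F(v')\le F(v)$ coordinatewise, then $v'=v$.}

\begin{lemma}\label{lem:landscape}
If $n\ge d$, then $\nabla^2L(\theta^*)$ is negative definite. Moreover, each $\theta\in\Theta\setminus\{\theta^*\}$ has a coordinate $i$ with $(\theta_i^*-\theta_i)\,\partial_iL(\theta)>0$. In particular, $\Gamma_L(\theta)>0$ and $L(\theta)<L(\theta^*)$.
\end{lemma}

\begin{proof}
We have $-\nabla^2L(\theta^*)=M(\theta^*,\theta^*)$. This matrix is symmetric with positive principal minors, so it is positive definite.

Fix $\theta\ne\theta^*$ and put $\Phi(\theta')=\sum_oP_{\theta'}(o)\nabla\log P_\theta(o)$. Then $\Phi(\theta)=0$ and $\Phi(\theta^*)=\nabla L(\theta)$, and the Jacobian of $\Phi$ at $\theta'$ is $M(\theta,\theta')$. Let $I=\{i:\theta_i^*\ne\theta_i\}$, and let $\varsigma_i$ be the sign of $\theta_i^*-\theta_i$. On the box $\prod_{i\in I}[0,|\theta_i^*-\theta_i|]$, define
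\[
F_i(v)=\varsigma_i\,\Phi_i\Big(\theta+\sum_{i'\in I}\varsigma_{i'}v_{i'}e_{i'}\Big),\qquad i\in I .
\]
The argument of $\Phi$ lies in $\Theta$, because $\Theta$ is a box. The Jacobian of $F$ is $\operatorname{diag}(\varsigma)M_{II}\operatorname{diag}(\varsigma)$, which has the same principal minors as $M_{II}$. Since $F(0)=0$, the Gale--Nikaid\^o theorem shows that some $F_i$ is positive at the opposite corner. This is the asserted inequality.

Replacing $\theta_i$ by $\theta_i^*$ gives another point of $\Theta$, so $\Gamma_L(\theta)>0$. Thus $\theta$ does not maximize $L$, whereas $\theta^*$ does by \eqref{eq:L}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:bounded} with $N=n+1$ provides $K$ and $\Lambda$. The quantities $L(\theta)$, $\Gamma_L(\theta)$ and $\nabla^2L(\theta^*)$ are continuous in $(w_n,\theta^*,\theta)\in[0,1]\times\Theta\times\Theta$. By Lemma~\ref{lem:landscape} and compactness, (H1) holds for $\ell=L$ with a single $\lambda>0$. With $r=\lambda/K$, the same argument gives (H2) and (H3) with a single $\gamma>0$.

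Let $\varepsilon$ be given by Lemma~\ref{lem:det}. If $m\ge C\log(2/\delta)$, then on the event of Lemma~\ref{lem:bounded} we have $\|L_m-L\|_{C^2}\le\varepsilon$. Lemma~\ref{lem:det} with $f=L_m$ shows that EM succeeds on this event.

For the converse, suppose that every $n_j<d$. The law of the data then depends on $\theta$ only through the first $d-1$ moments of $x(\eta)$. By invariance of domain, a continuous map from the interior of $\Theta$ to $\R^{d-1}$ is not injective. Hence two distinct parameters give the same law of the data for every $m$.
\end{proof}

\subsection{A Uniform Law That Does Not Depend on the Counts}

Throughout this subsection Assumption~\ref{ass:reg} holds, and constants depend only on the family and on $\Theta$. Consider one user, with any count and any known win rate. Let $Y$ denote their labels, and let $f_Y(\theta)=\log\big(p_\theta(Y)/p_{\theta^*}(Y)\big)$.

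\begin{lemma}\label{lem:moments}
There is $W=W(Y)\ge1$ with $\E e^{W/C}\le C$ such that, for all $\theta\in\Theta$ and $k=1,2,3$,
\[
|f_Y(\theta)|\le CW,\qquad\E_\theta[G(\eta)^k\mid Y]\le CW^k,\qquad\|\nabla^kf_Y(\theta)\|\le CW^k .
\]
\end{lemma}

\begin{proof}
Expectations without a subscript are taken under $\theta^*$. Put
\[
W_1=\E[G\mid Y],\qquad W_2=\log\Big(1+\E\big[e^{\kappa G}\bar g/g_{\theta^*}\,\big|\,Y\big]\Big),\qquad W=W_1+W_2 .
\]
By Jensen's inequality and Assumption~\ref{ass:reg}(a), both $\E e^{\kappa W_1}$ and $\E e^{W_2}$ are bounded. The Cauchy--Schwarz inequality then gives $\E e^{W/C}\le C$.

Let $R_\theta=g_\theta/g_{\theta^*}$, so that $|\log R_\theta|\le DG$. The law of $Y$ given $\eta$ does not depend on $\theta$, so $f_Y(\theta)=\log\E[R_\theta\mid Y]$. Jensen's inequality for the lower bound, and $g_\theta\le\bar g$ for the upper bound, give $-DW_1\le f_Y(\theta)\le W_2$. By Bayes' formula,
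\[
\E_\theta[e^{\kappa G}\mid Y]=\frac{\E[e^{\kappa G}R_\theta\mid Y]}{\E[R_\theta\mid Y]}\le e^{W_2+DW_1}.
\]
Hence $\P_\theta(\kappa G>W_2+DW_1+t\mid Y)\le e^{-t}$ for $t\ge0$, which gives the posterior moment bounds.

Finally, $\nabla^kp_\theta(Y)/p_\theta(Y)=\E_\theta[\nabla^kg_\theta/g_\theta\mid Y]$, and $\|\nabla^kg_\theta/g_\theta\|\le CG^k$. The chain rule writes $\nabla^kf_Y$ as a sum of products of these ratios, in which the orders add up to $k$. This proves the last bound.
\end{proof}

\begin{lemma}\label{lem:uniform}
There is $C_0$ such that $\|L\|_{C^3}\le C_0$ for all counts. For each $\varepsilon>0$ there is $C_\varepsilon$, also independent of the counts, with the following property. If $m\ge C_\varepsilon\log^7(2/\delta)$, then with probability at least $1-\delta$,
\[
\|L_m-L\|_{C^2}\le\varepsilon,\qquad\|\nabla L_m(\theta^*)\|\le C_0\sqrt{\log(2/\delta)/m},
\]
and \eqref{eq:ascent} holds with $\Lambda=C_0$.
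\end{lemma}

\begin{proof}
The bound on $L$ follows by taking expectations in Lemma~\ref{lem:moments}.

For independent centered real variables $X_j$ and $q\ge2$, symmetrization and the inequalities of Khintchine and Minkowski give $\|\sum_jX_j\|_q\le C\sqrt q\,(\sum_j\|X_j\|_q^2)^{1/2}$. Lemma~\ref{lem:moments} gives $\|W^3\|_q\le Cq^3$. Hence, for every $\theta\in\Theta$ and every partial derivative $\partial^a$ of order at most three,
\[
\|\partial^a(L_m-L)(\theta)\|_q\le Cq^{7/2}/\sqrt m .
\]
On the convex body $\Theta$, the Sobolev--Morrey inequality gives $\|u\|_{C^2}\le C\sum_{|a|\le3}\|\partial^au\|_{L^{d+1}(\Theta)}$. For $q\ge d+1$, H\"older's inequality and Fubini's theorem then yield
\[
\big(\E\|L_m-L\|_{C^2}^q\big)^{1/q}\le Cq^{7/2}/\sqrt m .
\]
Markov's inequality with $q=\max\{d+1,\log(3/\delta)\}$ proves the first probabilistic claim, with failure probability at most $\delta/3$.

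The vectors $\nabla f_{Y_j}(\theta^*)$ are independent, centered and bounded in norm by $CW(Y_j)$. Bernstein's inequality for subexponential variables gives the second claim. The Hessian of $Q(\cdot\mid\theta)$ has norm at most $m^{-1}\sum_j\E_\theta[G\mid Y_j]\le Cm^{-1}\sum_jW(Y_j)$. Bernstein's inequality bounds this average by a constant, which gives the third claim. Each of these two applications fails with probability at most $\delta/3$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:large}}

Put $L_\infty(\theta)=-\KL(g_{\theta^*}\|g_\theta)$. Its $C^3$ norm is bounded by Assumption~\ref{ass:reg}(a).

\begin{lemma}\label{lem:limit}
As $\min_jn_j\to\infty$, we have $\|L-L_\infty\|_{C^2}\to0$, uniformly in $\theta^*\in\Theta$, in $m$, and in the win rates $\mu_j\in[\mu_0,1)$.
\end{lemma}

\begin{proof}
Write $\KL_n^0(\theta^*,\theta)$ for the divergence of $n$ labels with win rate $\mu_0$. Labels with win rate $\mu_j$ can be turned into labels with win rate $\mu_0$. To do so, replace each one independently, with probability $1-(\mu_0-b)/(\mu_j-b)$, by a $\mathrm{Bernoulli}(b)$ variable. If $\min_jn_j\ge n$, the data processing inequality therefore gives
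\begin{equation}\label{eq:sandwich}
\KL_n^0(\theta^*,\theta)\le-L(\theta)\le\KL(g_{\theta^*}\|g_\theta).
\end{equation}

An infinite sequence of labels determines $\eta$ almost surely, by the strong law of large numbers. By martingale convergence, the log-likelihood ratio $\log\E[R_\theta\mid z_1,\dots,z_n]$ tends to $\log R_\theta(\eta)$ almost surely. It is bounded in $L^2$ by Lemma~\ref{lem:moments}, so its mean converges too. Thus $\KL_n^0$ increases pointwise to the right side of \eqref{eq:sandwich}. All of these functions are continuous on $\Theta\times\Theta$, by dominated convergence. Dini's theorem shows that the convergence is uniform.

By \eqref{eq:sandwich}, $\|L-L_\infty\|_{C^0}\to0$ uniformly. The functions $L-L_\infty$ are bounded in $C^3$ by Lemma~\ref{lem:uniform}. The Arzel\`a--Ascoli theorem upgrades the convergence to $C^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
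We have $\nabla L_\infty(\theta^*)=0$. Assumption~\ref{ass:reg}(b) then gives
\[
\nabla^2L_\infty\preceq-\lambda_0I,\qquad L_\infty(\theta)\le-\tfrac{\lambda_0}2\|\theta-\theta^*\|^2,\qquad\Gamma_{L_\infty}(\theta)\ge\lambda_0\|\theta-\theta^*\|^2 .
\]
So $\ell=L_\infty$ satisfies (H1)--(H3), with constants that do not depend on $\theta^*$. Let $\varepsilon$ be given by Lemma~\ref{lem:det} with $\Lambda=C_0$. By Lemma~\ref{lem:limit}, we can choose $n_0$ so that $\|L-L_\infty\|_{C^2}\le\varepsilon/2$ whenever $\min_jn_j\ge n_0$. On the event of Lemma~\ref{lem:uniform} with tolerance $\varepsilon/2$, Lemma~\ref{lem:det} applies to $f=L_m$ and gives the result.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:trap}}

The idea is as follows. The true attentiveness is concentrated very near zero, and we consider fitted densities with a thin tail. Users with $n$ labels force the fitted mean to be about right, and they prefer the tail to be short. Users with $N$ labels penalize the mass of the tail. At a fixed mean, shortening the tail increases its mass, so the two preferences conflict and create a barrier.

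Put $c=\mu-1/2$, $a=N^{-2}$ and $\theta^*=(2,\,2/a-2)$. Under $\theta^*$, we have $\E\eta=a$ and $\E\eta^2\le\frac32a^2$. For a constant $\bar\beta>2$ chosen below, consider the region
\[
\mathcal R=\big\{(\alpha,\beta)=(au\beta,\beta):\ \tfrac12\le u\le\tfrac32,\ \ 2\le\beta\le\bar\beta\big\}.
\]
All asymptotic statements refer to $N\to\infty$ with $n,\mu,\bar\beta$ fixed, and they are uniform on $\mathcal R$. On this region $\alpha\asymp N^{-2}$ and $1/\mathrm B(\alpha,\beta)=\alpha(1+O(\alpha))$.

\medskip
\noindent\textbf{Step 1: users with $n$ labels.}
Let $h_s(\eta)=k_{s,n}(\frac12+c\eta)$, and define
\[
V_\beta(s)=\int_0^1\frac{h_s(\eta)-h_s(0)}\eta\,\beta(1-\eta)^{\beta-1}\dd\eta,\qquad V_\infty(s)=h_s'(0)=\lim_{\beta\to\infty}V_\beta(s).
\]
Using $|1-\eta^\alpha|\le\alpha|\log\eta|$, we get
\[
p_\theta(s\mid n)=h_s(0)+auV_\beta(s)+O(a^2),\qquad p_{\theta^*}(s\mid n)=h_s(0)+aV_\infty(s)+O(a^2).
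\]
A second-order expansion of the divergence gives
\begin{equation}\label{eq:short}
\KL_n(\theta^*,\theta)=a^2\big(q(u,\beta)+o(1)\big),\qquad q(u,\beta):=\frac12\sum_{s=0}^n\frac{(uV_\beta(s)-V_\infty(s))^2}{h_s(0)} .
\end{equation}

We need two lower bounds on $q$. First, $\sum_s(s-\frac n2)h_s(\eta)=nc\eta$, so
\[
\sum_s\big(s-\tfrac n2\big)\big(uV_\beta(s)-V_\infty(s)\big)=nc(u-1).
\]
Since $\sum_s(s-\frac n2)^2h_s(0)=n/4$, the Cauchy--Schwarz inequality gives $q(u,\beta)\ge2nc^2(u-1)^2$.

Second, the $h_s$ span the polynomials of degree at most $n$, and $n\ge2$. So there is $\psi$ with $\sum_s\psi(s)h_s(\eta)=\eta^2$. Then $\sum_s\psi(s)(uV_2(s)-V_\infty(s))=u/3\ne0$, and hence $q(u,2)>0$.

Consequently the constant
\[
q_0:=\min\Big\{\tfrac12nc^2,\ \min_{1/2\le u\le3/2}q(u,2)\Big\}
\]
is positive and does not depend on $\bar\beta$. We have $q\ge q_0$ on the three sides $u=\frac12$, $u=\frac32$ and $\beta=2$ of $\mathcal R$. Since $q(1,\beta)\to0$ as $\beta\to\infty$, we can fix $\beta_0>2$ with $q(1,\beta_0)\le q_0/4$. Set
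\[
\nu=\frac{q_0}{4\beta_0},\qquad\bar\beta=32\beta_0 .
\]

\medskip
\noindent\textbf{Step 2: users with $N$ labels.}
We claim that
\begin{equation}\label{eq:long}
\big(\tfrac14-o(1)\big)\,\alpha\log N\le\KL_N(\theta^*,\theta)\le(1+o(1))\,\alpha\log N .
\end{equation}
Fix $\xi\in(0,1]$. We have $\eta^\alpha=1+o(1)$ uniformly on $[N^{-\xi},1]$, and $\int_{N^{-\xi}}^1\eta^{-1}(1-\eta)^{\beta-1}\dd\eta=\xi\log N+O(1)$. Therefore
\begin{equation}\label{eq:tail}
\P_\theta(\eta>N^{-\xi})=(\xi+o(1))\,\alpha\log N .
\end{equation}

For the upper bound, let $\tilde\eta$ follow $g_\theta$ conditioned on $\{\eta\le1/N\}$, and let $\tilde p$ be the resulting law of the sum of $N$ labels. Then $p_\theta(\cdot\mid N)\ge\P_\theta(\eta\le1/N)\,\tilde p$, so
\[
\KL_N(\theta^*,\theta)\le-\log\P_\theta(\eta\le1/N)+\KL\big(p_{\theta^*}(\cdot\mid N)\,\|\,\tilde p\big).
\]
The first term is $(1+o(1))\alpha\log N$ by \eqref{eq:tail}. For the second, use joint convexity of the divergence and the bound $\KL(\mathrm{Ber}(x)\|\mathrm{Ber}(x'))\le(x-x')^2/(x'(1-x'))$. They show that this term is at most
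\[
CN\big(\E_{\theta^*}\eta^2+\E\tilde\eta^2\big)\le CN\big(a^2+\alpha N^{-2}\big)=O(N^{-3})=o(\alpha).
\]

For the lower bound, let $\tau=N^{-1/4}$, and let $E$ be the event that the sum of the $N$ labels is at least $N(\frac12+\frac12c\tau)$. By Hoeffding's inequality, $\P(E\mid\eta)\le e^{-c^2\sqrt N/8}$ when $\eta\le\tau/4$, and $\P(E\mid\eta)\ge1-e^{-c^2\sqrt N/2}$ when $\eta>\tau$. Markov's inequality gives $\P_{\theta^*}(\eta>\tau/4)\le24a^2\sqrt N$. Together with \eqref{eq:tail}, these bounds give
\[
\P_{\theta^*}(E)=O(N^{-7/2})=o(\alpha),\qquad\P_\theta(E)\ge\big(\tfrac14-o(1)\big)\alpha\log N .
\]
The divergence dominates the squared Hellinger distance, so $\KL_N(\theta^*,\theta)\ge\big(\sqrt{\P_\theta(E)}-\sqrt{\P_{\theta^*}(E)}\big)^2$. This proves \eqref{eq:long}.

\medskip
\noindent\textbf{Step 3: a spurious maximum.}
Define $w$ by $w/(1-w)=\nu a/\log N$. The limiting population log-likelihood is $\ell=-(1-w)\KL_n-w\KL_N$. By \eqref{eq:short} and \eqref{eq:long}, the function $J=-\ell/((1-w)a^2)$ satisfies
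\[
q(u,\beta)+\tfrac14\nu u\beta-o(1)\le J\le q(u,\beta)+\nu u\beta+o(1)\qquad\text{on }\mathcal R .
\]
At the interior point $(u,\beta)=(1,\beta_0)$, this gives $J\le q_0/2+o(1)$. On the three sides considered in Step~1, it gives $J\ge q_0-o(1)$. On the fourth side $\beta=\bar\beta$, it gives $J\ge\nu\bar\beta/8-o(1)=q_0-o(1)$.

Fix $N>n$ so large that $J$ is smaller at the interior point than anywhere on the boundary, and that $\alpha\le1$ on $\mathcal R$. The set $Z$ of maximizers of $\ell$ over $\mathcal R$ is then a compact subset of the interior of $\mathcal R$, and $\nabla\ell=0$ on $Z$. Let $\ell_0$ be the maximum value. Let $\Theta\subset(0,\infty)^2$ be any box whose interior contains $\mathcal R$ and $\theta^*$.

\medskip
\noindent\textbf{Step 4: EM does not leave $\mathcal R$.}
Put $A=\log\mathrm B(\alpha,\beta)$, and choose $\lambda_A>0$ with $\nabla^2A\succeq\lambda_AI$ on $\Theta$. The EM update $\theta^+$ of $\theta$ maximizes $\theta'\cdot(\nabla A(\theta)+\nabla L_m(\theta))-A(\theta')$ over $\theta'\in\Theta$. Its optimality condition gives
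\[
\lambda_A\|\theta^+-\theta\|^2\le\big(\nabla A(\theta^+)-\nabla A(\theta)\big)\cdot(\theta^+-\theta)\le\nabla L_m(\theta)\cdot(\theta^+-\theta).
\]
Thus $\|\theta^+-\theta\|\le\|\nabla L_m(\theta)\|/\lambda_A$.

Choose $\varrho>0$ so that the closed $2\varrho$-neighborhood of $Z$ lies in $\mathcal R$. By compactness, there is $\zeta>0$ such that every $\theta\in\mathcal R$ with $\ell(\theta)\ge\ell_0-3\zeta$ lies within $\varrho$ of $Z$ and has $\|\nabla\ell(\theta)\|\le\lambda_A\varrho/2$. Let
\[
O=\{\theta\in\operatorname{int}\mathcal R:\ \ell(\theta)>\ell_0-\zeta\}.
\]
By Lemma~\ref{lem:bounded} and $\lfloor wm\rfloor/m\to w$, we have $\|L_m-\ell\|_{C^1}\le\min\{\zeta,\lambda_A\varrho/2\}$ with probability tending to one.

Work on this event. Suppose $\theta^{(0)}\in O$ and $\theta^{(t)}\in\mathcal R$. Monotonicity of $L_m$ along the iterates gives $\ell(\theta^{(t)})\ge\ell_0-3\zeta$. So $\theta^{(t)}$ lies within $\varrho$ of $Z$, and the next step has length at most $\varrho$. Hence $\theta^{(t+1)}\in\mathcal R$. By induction, every iterate has $\alpha\le1$, while $\alpha^*=2$. \qed

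\subsection{Proof of Theorem~\ref{thm:warm}}

Let $\ell_d=-\KL_d(\theta^*,\cdot)$ be the population log-likelihood for exactly $d$ labels. By the data processing inequality, the full-data function $L$ satisfies $L\le\pi\ell_d$ on a neighborhood of $\Theta$. Both sides vanish at $\theta^*$, together with their gradients. Hence $\nabla^2L(\theta^*)\preceq\pi\nabla^2\ell_d(\theta^*)$.

Take $K$ and $\Lambda$ from Lemma~\ref{lem:bounded}. If $b$ and $\mu$ are known, we may take them from Lemma~\ref{lem:uniform} instead, and they then do not depend on the counts. Apply Lemma~\ref{lem:landscape} to $\ell_d$ and use compactness. The two comparisons above show that $\ell=L$ satisfies (H1) and (H2), with constants that are uniform in $\theta^*$ and in the admissible counts. Let $\varepsilon$ and $r_1$ be given by Lemma~\ref{lem:det}.

The first stage uses at least $\pi m$ users with exactly $d$ labels each. By Theorem~\ref{thm:main}, with probability at least $1-\delta/2$, its output lies within
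\[
C\rho^{t_0}+C\sqrt{\frac{\log(4/\delta)}{\pi m}}
\]
of $\theta^*$, for every initialization. This distance is at most $r_1$ when $t_0$ and $m/\log(2/\delta)$ exceed suitable constants.

By Lemma~\ref{lem:bounded}, or by Lemma~\ref{lem:uniform} for unbounded counts, the full-data function $L_m$ satisfies the hypotheses of Lemma~\ref{lem:det} and the required bound on $\|\nabla L_m(\theta^*)\|$ with probability at least $1-\delta/2$. On the intersection of the two events, the local part of Lemma~\ref{lem:det} applies to the second stage. That lemma is deterministic, so the two stages may share data. \qed

\subsection{The Earlier Condition for Unknown $\mu$}\label{app:earlier}

Theorem~3 of \citet{cai2025} treats an unknown $\mu$ as $m,n_j\to\infty$, under their Assumption~4. Write $\phi=(\alpha,\beta)$ and $T(\eta)=(\log\eta,\log(1-\eta))$, and let $A=\log\mathrm B$ as above. For the Beta family and a candidate $\mu>\mu^*$, that assumption requires
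\[
\E_{\phi^*}\,T(\chi\eta)-\nabla A(\phi)\ne0\quad\text{for every admissible }\phi,\qquad\chi=\frac{\mu^*-1/2}{\mu-1/2}<1 .
\]
As $\mu\downarrow\mu^*$, the first term tends to $\nabla A(\phi^*)$ by dominated convergence. The map $\nabla A$ is a local diffeomorphism. Hence, for every $\mu$ slightly larger than $\mu^*$, the displayed vector vanishes at some $\phi$ close to $\phi^*$. The assumption therefore fails whenever $(\phi^*,\mu^*)$ is an interior point of the parameter set.

The assumption uses only the scores of $\alpha$ and $\beta$. The proof of Theorem~\ref{thm:main} also uses the score of $\mu$, and this is what excludes an incorrect win rate.

\end{document}
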